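\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\rbb{\mathbb{R}}
\def\eps{\epsilon}

\title{\bf\Large Memory Collapse in Constant-Step Proximal L-BFGS:\\ Local Lower Bounds and a Threshold for a Model Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local rate of the proximal L-BFGS method of Song, Wang, Yuan and Yue, with memory $m$, Hessian update period $r$ and constant step size $\eta<1$. The problems are strongly convex and $\ell_1$-regularized, with a strictly complementary solution. Gradients, Hessian-vector products and subproblem solutions are exact. Coordinates outside the support can inflate the standard L-BFGS scaling, so that the initial matrix underestimates the inverse reduced Hessian by factors in an interval $[\eps/\chi,\eps]$. For Gaussian least squares with $n$ samples, $d\gg n$ features and a sufficiently sparse solution, $\eps\asymp n/d$ and $\chi\approx1$. We prove that the updates cannot repair this when $\chi\eps/c\le r\eta\le c/(\chi m)$, where $c$ is an absolute constant. On every such instance and along every convergent run, all eigenvalues but one of the preconditioned reduced Hessian are asymptotically at most $2\eps$. Unless the correction vectors align with the error, $r$ iterations then remove only a fraction $O(\chi\eps)$ of the error. On an explicit lasso with condition number $\Theta(K)$ and identity reduced Hessian, almost every local start needs $\Omega(rK)$ iterations per digit if $mr\eta\le c$. For fixed parameters with $(m-1)r\eta\ge3/2$, it needs only $O(\log K)$. When $r=1$, the change from $\Theta(K)$ to $O(\log K)$ on this problem occurs exactly at $(m-1)\eta=1$.
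\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eq:prob}
\min_{x\in\rbb^d}\ f(x)+\lambda\|x\|_1,\qquad f=\frac1n\sum_{i=1}^nf_i,
\end{equation}
where $\lambda>0$ and $f$ is smooth and strongly convex. Least squares and logistic regression with an elastic net penalty are the standard examples. Proximal methods find the support of a nondegenerate solution after finitely many steps \cite{HL,Lee}. From then on they minimize a smooth function of the nonzero coordinates. Its Hessian, the \emph{reduced Hessian}, is often much better conditioned than $\nabla^2f$. We ask whether the proximal L-BFGS method of Song, Wang, Yuan and Yue \cite{SWYY} benefits from this.

\subsection{Deterministic methods}
Proximal quasi-Newton methods converge superlinearly under the Dennis--Mor\'e condition \cite{LSS}. For limited memory, the standard analyses \cite{LN,ST} use only uniform eigenvalue bounds on the metric. They do not show what the stored pairs contribute.

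The closest predecessor of our work is Powell's analysis \cite{Pow} of unit-step methods on $\frac12\|x\|^2$ in two variables. There, full-memory BFGS removes an excessive eigenvalue of the initial matrix in a number of steps logarithmic in its size, while DFP can need linearly many. We borrow his normalization and his way of following angles in the plane. Asl and Overton \cite{AO1,AO2} showed that the standard scaling can make memoryless BFGS with a line search fail when it is applied directly to a nonsmooth function, on which the unscaled method succeeds. Ding, Jin, Yang and Zhou \cite{DJYZ} proved a worst-case lower bound for full-memory BFGS, using a quadratic whose dimension grows with the number of iterations. None of these results covers the local rate of constant-step L-BFGS on a given problem.

\subsection{Stochastic methods}
Byrd, Hansen, Nocedal and Singer \cite{BHNS} form one correction pair every $r$ iterations, from averaged iterates and a Hessian-vector product. Variance reduction permits a constant step size $\eta$ and gives linear convergence \cite{MNJ}. The method of \cite{SWYY} combines these pairs with the loopless SVRG estimator \cite{KHR} and a proximal step. Theorem~4.4 of \cite{SWYY} proves linear convergence for small $\eta$ and large $r$. Its contraction factor per iteration is no smaller than $1-\eta\mu/m_2$, where $\mu$ is the strong convexity modulus and $m_2$ bounds the metric from above.

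One could hope for much more. After identification, the proximal Newton method with step size $\eta$ contracts by $1-\eta$. The L-BFGS matrix might be expected to achieve $1-\Omega(\eta)$ when the reduced Hessian is close to the identity and there is no sampling noise.

\subsection{Our contributions}
We show that this expectation is false when $mr\eta$, the total step size covered by the $m$ stored pairs, is small. We work throughout with exact oracles and a strictly complementary solution. Two numbers $\eps_-\le\eps_+$, defined in \eqref{eq:eps}, measure how much the initial matrix underestimates the inverse reduced Hessian. Put $\chi=\eps_+/\eps_-$, and let $c$ be a small absolute constant.

\begin{itemize}
\item Let $\chi\eps_+/c\le r\eta\le c/(\chi m)$. On every instance and along every convergent run, the stored vectors become nearly parallel and the memory corrects only one eigenvalue. Unless these vectors align with the error, the number of iterations per digit lies between orders $r/(\chi\eps_+)$ and $r/\eps_-$ (Theorem~\ref{thm:main}). Neither bound depends on $m$ or $\eta$.
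\item Let $f$ also be quadratic. Alignment fails for almost every local start if the reduced Hessian is the identity, or if $r=1$ and the reduced Hessian has norm below $1/\eta$ (Theorem~\ref{thm:generic}). On an explicit lasso, the method is then slower than proximal gradient by a factor $\Omega(r)$ (Corollary~\ref{cor:lasso}).
\item The restriction on $mr\eta$ has the right order when $\chi$ is bounded. If $(m-1)r\eta>(3r-1)/(2r)$, then $O(\log(2/\eps_-))$ iterations per digit suffice for quadratic $f$ and runs confined to a plane (Theorem~\ref{thm:fast}). For $r=1$, the threshold on the explicit lasso is exactly $(m-1)\eta=1$ (Theorem~\ref{thm:sharp}). The constants in these two results depend on $m,r,\eta$.
\end{itemize}
We know of no earlier instance-wise lower bound, or threshold of this kind, for L-BFGS.

\subsection{Organization}
Section~\ref{sec:pre} fixes the assumptions. Section~\ref{sec:alg} recalls the algorithm and reduces it to the support. Section~\ref{sec:slow} proves the lower bound, and Section~\ref{sec:thr} locates the threshold. Examples are given in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}.

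\section{Preliminaries}\label{sec:pre}
Let $x^*$ solve \eqref{eq:prob}, let $T$ be its support, and put $A=\nabla^2f(x^*)$. The reduced Hessian is the principal submatrix $A_{TT}$. With $s$ ranging over the nonzero vectors supported on $T$, define
\begin{equation}\label{eq:eps}
\eps_-=\lambda_{\min}(A_{TT})\min_s\frac{s^\top As}{\|As\|^2},\qquad
\eps_+=\lambda_{\max}(A_{TT})\max_s\frac{s^\top As}{\|As\|^2},\qquad \chi=\frac{\eps_+}{\eps_-}\ge1.
\end{equation}
The norm $\|As\|$ includes the coordinates outside $T$. Hence $\eps_+$ can be tiny even when $A_{TT}=I$. The following assumption is in force throughout Sections~\ref{sec:alg}--\ref{sec:thr}.

\begin{assumption}\label{ass}
The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. We have $|T|\ge2$ and $|\partial_if(x^*)|<\lambda$ for $i\notin T$. Moreover, $\eps_+<1$ and $0<\eta<1$.
\end{assumption}

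For a sequence $x_k\to x^*$, put
\[
\rho_-=\liminf_k\|x_k-x^*\|^{1/k},\qquad \rho_+=\limsup_k\|x_k-x^*\|^{1/k}.
\]
By the number of \emph{iterations per digit} we mean the asymptotic quantities $1/\log(1/\rho_\pm)$.

For unit vectors $u,v$, the number $\delta=\|(I-uu^\top)v\|$ is the sine of the angle between their lines. Both this angle and its sine satisfy the triangle inequality, and
\begin{equation}\label{eq:angle}
|v^\top z|\le|u^\top z|+\delta\|z\|\quad\text{for all }z.
\end{equation}
The BFGS update of $B$ with a pair $(s,y)$ is
\begin{equation}\label{eq:bfgs}
B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}.
\end{equation}
It commutes with linear changes of variables. When $y=s$, the inverse update formula \cite{NW} reads
\begin{equation}\label{eq:proj}
I-(B^+)^{-1}=P(I-B^{-1})P,\qquad P=I-ss^\top/\|s\|^2.
\end{equation}

\section{Algorithm}\label{sec:alg}
\subsection{The iteration}
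With exact oracles and a constant step size, Algorithm~1 of \cite{SWYY} is
\begin{equation}\label{eq:alg}
x_{k+1}=\arg\min_x\Big\{\nabla f(x_k)^\top(x-x_k)+\frac1{2\eta}(x-x_k)^\top B_k(x-x_k)+\lambda\|x\|_1\Big\}.
\end{equation}
Here $B_k=I$ for $k<r$, and $B_k=B^t$ for $tr\le k<(t+1)r$ and $t\ge1$. Starting from $\bar x^0=0$, one computes
\[
\bar x^t=\frac1r\sum_{j=0}^{r-1}x_{tr-j},\qquad s^t=\bar x^t-\bar x^{t-1},\qquad y^t=\nabla^2f(\bar x^t)s^t,\qquad \sigma^t=\frac{\|y^t\|^2}{(y^t)^\top s^t}.
\]
The matrix $B^t$ results from applying \eqref{eq:bfgs} to $\sigma^tI$ with the last $\min\{m,t\}$ pairs, oldest first.

The stochastic method equals \eqref{eq:alg} when full batches are used. If the $f_i$ differ by affine functions, it equals \eqref{eq:alg} on every sample path, for all batch sizes and refresh probabilities. We call a run \emph{convergent} if all $s^t$ are nonzero, so that it is well defined, and $x_k\to x^*$.

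\subsection{Reduction to the support}
Once the iterates and the stored vectors $s^j$ are supported on $T$, define
\[
z_t=A_{TT}^{1/2}(x_{tr}-x^*)_T,\qquad u_t=-\frac{A_{TT}^{1/2}s^t_T}{\|A_{TT}^{1/2}s^t_T\|},\qquad P_t=I-u_tu_t^\top,\qquad D_t=\frac{(s^t)^\top As^t}{\|As^t\|^2}A_{TT},
\]
and
\begin{equation}\label{eq:H}
H_t=I-W_t(I-D_t)W_t^\top,\qquad W_t=P_tP_{t-1}\cdots P_{t-m+1}.
\end{equation}
Since $\eps_-I\preceq D_t\preceq\eps_+I$ and $W_t^\top u_t=0$, we have
\begin{equation}\label{eq:Hb}
\eps_-I\preceq H_t\preceq I,\qquad H_tu_t=u_t.
\end{equation}
We also set
\[
\theta=r\eta,\qquad\beta=(1-\eta)^r,\qquad\omega=\frac{r-1}{2r}<\frac12,
\]
\[
\varphi(h)=\frac1{r\theta}\sum_{j=1}^r\big(1-(1-\eta h)^j\big),\qquad
\psi(h)=\frac1{r\theta}\sum_{j=0}^{r-1}\big((1-\eta h)^{-j}-1\big),\qquad G_t=\varphi(H_t)+\psi(H_{t-1}).
\]
The functions $\varphi$ and $\psi$ are nondecreasing on $[0,1]$. They vanish at $0$, where their derivatives are $1-\omega$ and $\omega$.

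\begin{lemma}\label{lem:red}
(a) Along a convergent run, the iterates eventually have the signs of $x^*$, and $z_t\ne0$. As $t\to\infty$, we have $A_{TT}^{1/2}(B^t_{TT})^{-1}A_{TT}^{1/2}=H_t+o(1)$ and
\begin{equation}\label{eq:red}
z_{t+1}=(I-\eta H_t)^rz_t+o(\|z_t\|),\qquad u_{t+1}=\frac{G_tz_t}{\|G_tz_t\|}+o(1).
\end{equation}
For quadratic $f$, the remainders are eventually zero.

(b) Let $f$ be quadratic, let $\eta\|A_{TT}\|<1$, and let $r=1$ or $A_{TT}=I$. For almost every $x_0$ in a neighborhood of $x^*$, the run is convergent and $z_1$ is neither parallel nor orthogonal to $u_1$. Moreover, \eqref{eq:red} holds without remainders for all $t\ge1$, with $H_0=A_{TT}$ and $P_j=I$ for $j\le0$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:bfgs}, $B^t\preceq(m+1)LI$. The optimality condition of \eqref{eq:alg} is
\begin{equation}\label{eq:opt}
-\nabla f(x_k)-B_k(x_{k+1}-x_k)/\eta\in\lambda\,\partial\|x_{k+1}\|_1.
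\end{equation}
Its left side tends to $-\nabla f(x^*)$. By strict complementarity, $x_k$ eventually has the signs of $x^*$. The rows in $T$ then give
\begin{equation}\label{eq:rows}
(B_k)_{TT}(x_{k+1}-x_k)_T=-\eta\big(\nabla f(x_k)-\nabla f(x^*)\big)_T.
\end{equation}
No iterate equals $x^*$, since otherwise $s^t=0$ for large $t$.

When $s$ is supported on $T$, the $TT$ block of \eqref{eq:bfgs} is the BFGS update of $B_{TT}$ with $(s_T,y_T)$. We have $y^t=As^t+o(\|s^t\|)$. After the change of variables $A_{TT}^{1/2}$ and normalization, the pairs become $(u_t,u_t+o(1))$, and the inverse initial matrix becomes $D_t+o(1)$. The claim on $B^t_{TT}$ follows from \eqref{eq:proj}.

Up to $o(\|z_t\|)$, equation \eqref{eq:rows} now shows that the transformed errors at iterations $tr+j$ and $tr-j$, for $0\le j\le r$, are $(I-\eta H_t)^jz_t$ and $(I-\eta H_{t-1})^{-j}z_t$. Averaging gives
\[
-A_{TT}^{1/2}s^{t+1}_T=\theta G_tz_t+o(\|z_t\|).
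\]
Since $G_t\succeq\varphi(\eps_-)I\succ0$, we obtain \eqref{eq:red}. For quadratic $f$, no approximation was made.

(b) For $x_0$ near $x^*$, the first step is a soft thresholding that produces the signs of $x^*$. It gives $(x_1-x^*)_T=((I-\eta A)(x_0-x^*))_T$. Suppose $x_1,\dots,x_k$ are supported on $T$. By \eqref{eq:Hb} and $\eta\|A_{TT}\|<1$, the point supported on $T$ that solves \eqref{eq:rows} is no farther from $x^*$ than $x_k$ in the $A$-norm. As $B_k$ is uniformly bounded, this point satisfies \eqref{eq:opt} if the neighborhood is small. It is therefore $x_{k+1}$.

Thus the recursion is exact. If $z_1\ne0$, it keeps $z_t$ and $s^t$ nonzero, and $z_t\to0$ by \eqref{eq:Hb}. The map $x_0\mapsto z_1$ is the restriction of a surjective affine map. Also $A_{TT}^{1/2}s^1_T=A_{TT}^{1/2}x_T^*+\gamma z_1$ for a constant $\gamma>0$. The excluded vectors $z_1$ therefore lie on a line or a sphere, and both are null sets.
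\end{proof}

We call the runs in (b) \emph{generic local runs}. The sign of $u_1$ has no effect, and we choose it so that $u_1^\top z_1>0$.

A convergent run on a quadratic $f$ is called \emph{planar} if $|T|=2$, or if it is a generic local run with $A_{TT}=I$. In the second case each $D_t$ is a multiple of $I$. By induction, the plane spanned by $u_1$ and $z_1$ then contains all $u_t$ and $z_t$, and $H_t=D_t$ on its orthogonal complement.

\subsection{The spectrum of the reduced metric}
Write $z_t=a_tu_t+b_t$ with $b_t\perp u_t$. Let $\alpha_t\in[0,\pi/2]$ be the angle between the lines of $u_t$ and $z_t$, and put
\[
\delta_t=\|P_tu_{t+1}\|,\qquad h_t=\|H_tP_t\|.
\]
Thus $h_t$ is the second largest eigenvalue of $H_t$. Below, terms $\delta_j$ with $j\le0$ are omitted.

\begin{lemma}\label{lem:spec}
We have
\begin{equation}\label{eq:spec}
1-h_t\ge(1-\eps_+)\prod_{j=t-m+1}^{t-1}(1-\delta_j^2),\qquad\text{and hence}\qquad h_t\le\eps_++\sum_{j=t-m+1}^{t-1}\delta_j^2.
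\end{equation}
For planar runs, the first relation is an equality once $\eps_+$ is replaced by a suitable number in $[\eps_-,\eps_+]$.
\end{lemma}

\begin{proof}
Take a unit vector $v_t\perp u_t$ and set $v_j=P_jv_{j+1}$ for $j<t$. Since $v_{j+1}\perp u_{j+1}$, we have $|u_j^\top v_{j+1}|\le\delta_j\|v_{j+1}\|$. Hence $\|v_j\|^2\ge(1-\delta_j^2)\|v_{j+1}\|^2$, with equality in a plane. Both claims follow from $1-v_t^\top H_tv_t=v_{t-m+1}^\top(I-D_t)v_{t-m+1}$.
\end{proof}

For a planar run, $H_t=h_tI+(1-h_t)u_tu_t^\top$ on the plane. Wherever \eqref{eq:red} is exact, this gives
\begin{equation}\label{eq:planar}
G_tz_t=\big(\varphi(h_t)+\psi(h_{t-1})\big)z_t+\big(\varphi(1)-\varphi(h_t)\big)a_tu_t+\big(\psi(1)-\psi(h_{t-1})\big)\beta a_{t-1}u_{t-1}.
\end{equation}
For a generic local run with $A_{TT}=I$, this also holds at $t=1$, with $h_0=1$ and no last term.

\section{Convergence analysis below the threshold}\label{sec:slow}
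In this section we consider a convergent run whose parameters satisfy
\begin{equation}\label{eq:range}
\frac{\chi\eps_+}{c}\le\theta=r\eta\le\frac{c}{\chi m}.
\end{equation}
The letter $C$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are also absolute. None of them depends on $c$, which is chosen last and small enough for finitely many inequalities. The symbol $o(1)$ refers to $t\to\infty$ along the given run.

\subsection{Basic recursions}
Define
\[
\zeta_t=b_t^\top H_tb_t,\qquad E_t=z_t^\top H_tz_t=a_t^2+\zeta_t,\qquad \bar E_t=(1-\omega)E_t+\omega E_{t-1},\qquad V_t=E_t+\omega E_{t-1},
\]
\[
R_t=\frac{a_{t+1}^2}{\bar E_t},\qquad J_t=\frac{\|H_tb_t\|^2+\|H_{t-1}b_{t-1}\|^2}{V_t}.
\]
Then $V_t/2\le\bar E_t\le V_t$ and
\begin{equation}\label{eq:Vid}
V_{t+1}-V_t=a_{t+1}^2-\bar E_t+\zeta_{t+1}.
\end{equation}

\begin{lemma}\label{lem:rec}
Under \eqref{eq:range}, there is an absolute constant $C_1$ such that, for all large $t$, we have $a_t>0$ and
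\begin{align}
&\theta E_t\le\|z_t\|^2-\|z_{t+1}\|^2\le3\theta E_t,\label{eq:dec}\\
&V_{t+1}\ge e^{-C_1\theta}V_t+\zeta_{t+1},\label{eq:V}\\
&\eps_-\|z_t\|^2\le C\theta V_t,\label{eq:floor}\\
&\delta_t^2\le R_t\big(\tfrac35\delta_{t-1}^2+CJ_t\big)+o(1).\label{eq:delta}
\end{align}
\end{lemma}

\begin{proof}
Since $E_t\ge\eps_-\|z_t\|^2$, any remainder $o(\|z_t\|^2)$ is eventually smaller than any fixed multiple of $\theta E_t$. We absorb such terms without comment. Inequality \eqref{eq:dec} follows from $\frac32\theta h\le1-(1-\eta h)^{2r}\le2\theta h$ for $h\in[0,1]$ and $\theta\le1/4$.

Uniformly on $[0,1]$, we have $\varphi(h)=(1+O(\theta))(1-\omega)h$ and $\psi(h)=(1+O(\theta))\omega h$. Also $z_t^\top H_{t-1}z_t=(1+O(\theta))E_{t-1}$ by \eqref{eq:red}. Therefore
\[
z_t^\top G_tz_t=(1+O(\theta))\bar E_t,\qquad G_t\preceq(1+O(\theta))I,\qquad \frac{z_t^\top G_tz_t}{\|G_tz_t\|}\ge(1-O(\theta))\sqrt{\bar E_t}.
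\]
Moreover, $\|z_{t+1}-z_t\|\le\theta\|H_tz_t\|+o(\|z_t\|)\le2\theta\sqrt{\bar E_t}$. Writing $a_{t+1}=u_{t+1}^\top z_t+u_{t+1}^\top(z_{t+1}-z_t)$, we get
\begin{equation}\label{eq:a}
a_{t+1}\|G_tz_t\|=(1+O(\theta))\bar E_t,\qquad a_{t+1}\ge(1-O(\theta))\sqrt{\bar E_t}>0.
\end{equation}
Together with \eqref{eq:Vid}, this proves \eqref{eq:V}.

As $\eps_-\le\theta$, we have $\zeta_{t+1}\ge\eps_-(\|z_{t+1}\|^2-a_{t+1}^2)\ge\eps_-\|z_{t+1}\|^2-\theta V_{t+1}$. Insert this in \eqref{eq:V} and use $\|z_{t+1}\|\le\|z_t\|$:
\[
(1+\theta)\frac{V_{t+1}}{\|z_{t+1}\|^2}\ge(1-C_1\theta)\frac{V_t}{\|z_t\|^2}+\eps_-.
\]
Hence $\liminf V_t/\|z_t\|^2\ge\eps_-/((1+C_1)\theta)$, which gives \eqref{eq:floor}.

Finally,
\[
G_tz_t=\varphi(1)a_tu_t+\psi(1)\beta a_{t-1}u_{t-1}+\varphi(H_t)b_t+\psi(H_{t-1})(I-\eta H_{t-1})^rb_{t-1}+o(\|z_t\|).
\]
Apply $P_t$, which removes the first term, and note that $\omega^2a_{t-1}^2\le\bar E_t/2$. By \eqref{eq:a}, we have $1/\|G_tz_t\|=(1+O(\theta))\sqrt{R_t/\bar E_t}$. Thus
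\[
\delta_t\le(1+O(\theta))\sqrt{R_t}\,\big(\delta_{t-1}/\sqrt2+C\sqrt{J_t}\big)+o(1).
\]
The right side is bounded along the run. Squaring and applying Young's inequality gives \eqref{eq:delta}.
\end{proof}

\subsection{Collapse of the memory}
The next lemma makes no assumption on the pairs stored before identification. The idea is that large angles can persist only while $V_t$ grows, whereas $V_t\to0$. We control all backward averages of this growth by looking at record minima, as in Pliss's lemma \cite{Pli}.

\begin{lemma}\label{lem:col}
Under \eqref{eq:range}, we have $h_t\le10\eps_+$ for all large $t$, and
\begin{equation}\label{eq:col}
\limsup_t\delta_t^2\le C\limsup_tJ_t\le C\chi\theta\eps_+.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=1/(10m)$, fix a large $t_0$, and define for $t\ge t_0$
\[
Q_t=\eps_++3\delta_{t-1}^2+\sum_{j=t_0-m}^{t-1}(1-\xi)^{t-1-j}\delta_j^2.
\]
Since $(1-\xi)^m\ge0.9$, Lemma~\ref{lem:spec} gives $h_t,h_{t-1}\le2Q_t$. If $t_0$ is large enough, \eqref{eq:delta} gives
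\begin{equation}\label{eq:Q}
Q_{t+1}\le(1-\xi)(Q_t-3\delta_{t-1}^2)+R_t\big(\tfrac{12}5\delta_{t-1}^2+CJ_t\big)+2\xi\eps_+.
\end{equation}

\emph{Step 1: $Q_t\le5\eps_+$ for infinitely many $t$.} Put $g_t=\log(V_{t+1}/V_t)+C_1\theta$. By \eqref{eq:V}, we have $g_t\ge0$, $\zeta_{t+1}\le g_tV_{t+1}$ and $V_{t-1}\le2V_t$. Using $\|H_tb_t\|^2\le h_t\zeta_t$ and \eqref{eq:Vid}, we find
\[
J_t\le4Q_t(g_{t-1}+g_{t-2}),\qquad R_t\le1+2(e^{g_t}-1)\le e^{2g_t}.
\]
Since $\frac{12}5\le3(1-\xi)$, inequality \eqref{eq:Q} implies, for an absolute constant $C_2$,
\begin{equation}\label{eq:Qlin}
Q_{t+1}\le(1-\xi)e^{C_2(g_t+g_{t-1}+g_{t-2})}Q_t+2\xi\eps_+.
\end{equation}
As $0<V_t\to0$, there are infinitely many $\tau$ with $V_\tau=\min_{t_0-2\le t\le\tau}V_t$. For such $\tau$ and $0\le j\le\tau-t_0$, telescoping gives $\sum_{t=\tau-j-2}^{\tau-1}g_t\le C_1\theta(j+2)$. Take $c$ so small that $3C_1C_2\theta\le\xi/2$. The product of the multipliers in \eqref{eq:Qlin} over $t=\tau-j,\dots,\tau-1$ is then at most $e^{\xi-j\xi/2}$. Hence
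\[
Q_\tau\le e^{\xi-(\tau-t_0)\xi/2}Q_{t_0}+\frac{2\xi e^\xi}{1-e^{-\xi/2}}\,\eps_+.
\]
The last coefficient is below $4.7$ because $\xi\le0.1$. This proves the claim.

\emph{Step 2: for large $t$, $Q_t\le5\eps_+$ implies $Q_{t+1}\le5\eps_+$.} The hypothesis gives $h_t,h_{t-1}\le10\eps_+$ and $\delta_{t-1}^2\le2\eps_+$. From \eqref{eq:floor} and $\|z_{t-1}\|\le2\|z_t\|$ we obtain
\begin{equation}\label{eq:J}
\eps_+\|z_t\|^2\le C\chi\theta\bar E_t,\qquad J_t\le C\eps_+^2\|z_t\|^2/V_t\le C\chi\theta\eps_+.
\end{equation}
In particular, $\delta_t^2\le C(1+R_t)\eps_+$ by \eqref{eq:delta}.

By \eqref{eq:angle} and \eqref{eq:red}, we have $a_{j+1}\le a_j+(\delta_j+o(1))\|z_{j+1}\|$. Using this for $j=t$ and $j=t-1$ gives
\[
a_{t+1}\le\min\{a_t,a_{t-1}\}+(\delta_t+\delta_{t-1}+o(1))\|z_t\|.
\]
The minimum is at most $\sqrt{\bar E_t}$. Dividing by $\sqrt{\bar E_t}$ and using \eqref{eq:J}, we get
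\[
\sqrt{R_t}\le1+C\sqrt{\chi\theta}\,\big(1+\sqrt{R_t}\big).
\]
Thus $R_t\le9/8$ for small $c$, and so $\frac{12}5R_t\le3(1-\xi)$. Now \eqref{eq:Q} yields
\[
Q_{t+1}\le5(1-\xi)\eps_++C\chi\theta\eps_++2\xi\eps_+\le5\eps_+,
\]
because $\chi\theta\le10c\,\xi$.

The two steps show that $Q_t\le5\eps_+$, $R_t\le9/8$ and \eqref{eq:J} hold for all large $t$. Then \eqref{eq:delta} gives $\delta_t^2\le0.7\,\delta_{t-1}^2+CJ_t+o(1)$, and \eqref{eq:col} follows.
\end{proof}

\subsection{The local rate}
We can now state the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, under Assumption~\ref{ass} and condition \eqref{eq:range}, every convergent run of \eqref{eq:alg} has the following properties.
\begin{itemize}
\item[(a)] The largest eigenvalue of $(B^t_{TT})^{-1}A_{TT}$ tends to $1$. All its other eigenvalues are at most $2\eps_++o(1)$.
\item[(b)] $\rho_+\le\exp(-\eps_-/(Cr))$.
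\item[(c)] Either $\alpha_t\to0$, or $\|z_{t+1}\|\ge(1-C\chi\eps_+)\|z_t\|$ for all large $t$ and $\rho_-\ge\exp(-C\chi\eps_+/r)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:spec} and \eqref{eq:col}, $\limsup h_t\le(1+C\chi m\theta)\eps_+\le2\eps_+$. Now apply Lemma~\ref{lem:red}(a) and \eqref{eq:Hb}.

(b) By \eqref{eq:dec} and \eqref{eq:floor},
\[
\|z_{t-1}\|^2-\|z_{t+1}\|^2\ge\theta V_t\ge\eps_-\|z_{t+1}\|^2/C.
\]
The claim follows because $\|x_k-x^*\|/\|z_{\lfloor k/r\rfloor}\|$ is eventually bounded above and away from zero.

(c) Let $\alpha_t'$ be the angle between $u_t$ and $(I-\eta H_t)^rz_t$. For large $t$ we have $h_t\le1/2$, so
\[
\tan\alpha_t'\ge\Big(\frac{1-\eta h_t}{1-\eta}\Big)^r\tan\alpha_t\ge\Big(1+\frac\theta2\Big)\tan\alpha_t.
\]
Hence $\tan(\alpha_t'-\alpha_t)\ge\frac{\theta}{4+2\theta}\sin2\alpha_t$. With the triangle inequality for angles, this gives
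\begin{equation}\label{eq:alpha}
\alpha_t'\ge\alpha_t+\frac\theta8\sin2\alpha_t,\qquad \alpha_{t+1}\ge\alpha_t+\frac\theta8\sin2\alpha_t-2\delta_t-o(1).
\end{equation}
Let $\bar\alpha=\limsup\alpha_t$ and $\bar\delta=\limsup\delta_t$.

Suppose first that $\bar\alpha\le\pi/4$. Taking limits in \eqref{eq:alpha} along a subsequence with $\alpha_t\to\bar\alpha$ gives $\theta\bar\alpha\le16\bar\delta$. On the other hand, $V_t\ge a_t^2\ge(\frac12-o(1))\|z_t\|^2$ and $\|H_tb_t\|\le10\eps_+\alpha_t\|z_t\|$. So \eqref{eq:col} gives $\bar\delta\le C\eps_+\bar\alpha\le Cc\,\theta\bar\alpha$. For small $c$, this forces $\bar\alpha=0$.

Suppose now that $\bar\alpha>\pi/4$, and put $\nu_t=\pi/2-\alpha_t$. Then $\nu_t\le\pi/4$ for arbitrarily large $t$. For such $t$, \eqref{eq:alpha} and \eqref{eq:col} give
\[
\nu_{t+1}\le(1-\theta/8)\nu_t+C\sqrt{\chi\theta\eps_+}.
\]
The last term is at most $C\sqrt c\,\theta$, so the bound $\nu_t\le\pi/4$ persists. Consequently $\limsup\nu_t^2\le C\chi\eps_+/\theta$. For all large $t$ we obtain
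\[
E_t\le(\nu_t^2+h_t)\|z_t\|^2\le C\chi\eps_+\|z_t\|^2/\theta.
\]
The upper bound in \eqref{eq:dec} completes the proof.
\end{proof}

In the slow case, the cosine of $\alpha_t$ is eventually $O(\sqrt{\chi\eps_+/\theta})$. So when $\chi\eps_+\ll\theta$, the one direction in which the metric is correct is almost orthogonal to the error.

The alternative $\alpha_t\to0$ cannot be deleted, since a run can approach $x^*$ along a straight line. The next theorem shows that it is exceptional in two cases.

\begin{theorem}\label{thm:generic}
Let Assumption~\ref{ass} and \eqref{eq:range} hold. Let $f$ be quadratic, let $\eta\|A_{TT}\|<1$, and let $r=1$ or $A_{TT}=I$. Then, for almost every $x_0$ in a neighborhood of $x^*$,
\[
\exp(-C\chi\eps_+/r)\le\rho_-\le\rho_+\le\exp(-\eps_-/(Cr)).
\]
\end{theorem}

\begin{proof}
Consider a generic local run. By Theorem~\ref{thm:main}, it suffices to exclude $\alpha_t\to0$.

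\emph{The case $r=1$.} Here $G_t=H_t$. Since $z_t^\top H_t(I-\eta H_t)z_t>0$, we have $a_t>0$ for all $t$. As $u_{t+1}$ is parallel to $a_tu_t+H_tb_t$, its angle with $u_t$ is at most $\arctan(h_t\tan\alpha_t)<\pi/2$. So $h_t<1$ for all $t$ by \eqref{eq:spec}. By induction,
\[
\alpha_{t+1}\ge\alpha_t'-\arctan(h_t\tan\alpha_t)>0.
\]
If $\alpha_t\to0$, this and \eqref{eq:alpha} give $\alpha_{t+1}\ge(1+\theta/8-3\eps_+)\alpha_t\ge\alpha_t$ for large $t$, a contradiction.

\emph{The case $A_{TT}=I$.} The run is planar. With $z_0:=z_1/\beta$, the derivation of \eqref{eq:a} applies from $t=1$ on, so all $a_t$ are positive. Orient the plane so that the angle from $u_1$ to $z_1$ is positive. We show by induction that the oriented angle from $u_t$ to $z_t$ is $\alpha_t\in(0,\pi/2)$, and that $\delta_j<1$ for $j<t$.

Assume this up to $t$. Then $h_j<1$ for $1\le j\le t$, so the oriented angle from $u_j$ to $z_{j+1}$ is $\alpha_j'\in(\alpha_j,\pi/2)$. By \eqref{eq:planar}, $u_{t+1}$ is a nonnegative combination of $z_t,u_t,u_{t-1}$. The oriented angle $\gamma_t$ from $u_{t+1}$ to $z_t$ therefore lies in $[0,\pi/2)$. Thus $\delta_t=|\sin(\alpha_t-\gamma_t)|<1$. The oriented angle from $u_{t+1}$ to $z_{t+1}$ is $\gamma_t+\alpha_t'-\alpha_t\in(0,\pi)$. It is acute because $a_{t+1}>0$, so it equals $\alpha_{t+1}$. This completes the induction.

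Suppose $\alpha_t\to0$. Then also $\alpha_t'\to0$, since $\tan\alpha_t'\le\beta^{-1}\tan\alpha_t$. We have $z_t^\top G_tz_t\le(\varphi(1)+\psi(1))\|z_t\|^2$. So \eqref{eq:planar} and Lemma~\ref{lem:col} give, for large $t$,
\[
\tan\gamma_t=\frac{\det(G_tz_t,z_t)}{z_t^\top G_tz_t}\ge\frac{1-C\eps_+}{2}\min\{\sin2\alpha_t,\sin2\alpha_{t-1}'\}.
\]
Hence $\gamma_t\ge(1-C\eps_+)\min\{\alpha_t,\alpha_{t-1}\}$ for large $t$. Adding $\alpha_t'-\alpha_t\ge\theta\alpha_t/8$ gives $\alpha_{t+1}\ge\min\{\alpha_t,\alpha_{t-1}\}$. This is impossible for a positive sequence tending to zero.
\end{proof}

\section{Location of the threshold}\label{sec:thr}
In this section \eqref{eq:range} is not assumed. We write $M=m-1$. The constants $C'$, and those in $O(\cdot)$, may depend on $m,r,\eta$ but on nothing else.

\subsection{Fast convergence above the threshold}
\begin{theorem}\label{thm:fast}
Let Assumption~\ref{ass} hold, let $f$ be quadratic, and suppose that
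\begin{equation}\label{eq:above}
(m-1)r\eta>\frac{3r-1}{2r}.
\end{equation}
Then every planar run satisfies $\rho_+\le\exp\big(-1/(C'\log(2/\eps_-))\big)$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:above} says that $M\theta>1+\omega$. The definitions give
\[
\theta\big(\varphi(1)+\beta\psi(1)\big)=1-\beta,\qquad \theta\beta\psi(1)=\frac1r\sum_{j=1}^r(1-\eta)^j-\beta.
\]
By convexity, $(1-\eta)^j\le1-\frac jr(1-\beta)$, so $\theta\beta\psi(1)\le\omega(1-\beta)$. Hence
\begin{equation}\label{eq:coef}
\frac{\varphi(1)+2\beta\psi(1)}{1-\beta}\le\frac{1+\omega}{\theta}<M.
\end{equation}

Let $\nu>0$ be small, depending on $m,r,\eta$, and let $\kappa$ denote varying factors of the form $1+O(\sqrt\nu)$. Suppose that, for some $N$ and some large $\tau$,
\begin{equation}\label{eq:stall}
E_t\le\nu\|z_t\|^2\quad\text{whenever }|t-\tau|\le N+1.
\end{equation}
We will bound $N$. For these $t$ we have $h_t\le\nu$, $\hat a_t:=|a_t|/\|z_t\|\le\sqrt\nu$, and $\|z_{t+1}\|^2\ge(1-2\theta\nu)\|z_t\|^2$. We claim that, for $|t-\tau|\le N$,
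\begin{align}
\sum_{j=1}^M\delta_{t-j}^2&\le\kappa h_t,\label{eq:f1}\\
\hat a_{t+1}^2&\le\kappa\Big(\beta\hat a_t^2+\frac{\delta_t^2}{1-\beta}\Big),\label{eq:f2}\\
(1-\omega)h_t+\omega h_{t-1}&\le\kappa\big(\varphi(1)\hat a_t\delta_t+\beta\psi(1)\hat a_{t-1}(\delta_t+\delta_{t-1})\big).\label{eq:f3}
\end{align}
The planar case of Lemma~\ref{lem:spec} gives $1/(1-h_t)\ge1+\sum_{j=1}^M\delta_{t-j}^2$. This proves \eqref{eq:f1}, and at index $t+1$ it gives $\delta_t^2\le2\nu$. By \eqref{eq:angle}, $\hat a_{t+1}\le\kappa\beta\hat a_t+\delta_t$, and convexity of the square gives \eqref{eq:f2}. For \eqref{eq:f3}, apply $P_{t+1}$ to \eqref{eq:planar}. The left side vanishes, while $\|P_{t+1}z_t\|\ge(1-\hat a_t-\delta_t)\|z_t\|$ and $\|P_{t+1}u_{t-1}\|\le\delta_t+\delta_{t-1}$.

For a sequence $w_t\in[0,1]$, put
\[
\langle w\rangle=\sum_{|t-\tau|\le N}(1-\nu)^{|t-\tau|}w_t,\qquad \Delta=(1-\nu)^N.
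\]
Shifting the sequence by at most $m$ places changes $\langle w\rangle$ by a factor $1+O(\nu)$ and an additive term $O(\Delta)$. So \eqref{eq:f1} and \eqref{eq:f2} give
\[
M\langle\delta^2\rangle\le\kappa\langle h\rangle+O(\Delta),\qquad (1-\beta)^2\langle\hat a^2\rangle\le\kappa\langle\delta^2\rangle+O(\Delta).
\]
Use $2\hat a\delta\le(1-\beta)\hat a^2+\delta^2/(1-\beta)$ in \eqref{eq:f3} and sum. By \eqref{eq:coef},
\[
\langle h\rangle\le\kappa\frac{1+\omega}{\theta}\langle\delta^2\rangle+O(\Delta)\le\kappa\frac{1+\omega}{M\theta}\langle h\rangle+O(\Delta).
\]
Fix $\nu$ so that the last coefficient is below $1$. Then $\eps_-\le h_\tau\le\langle h\rangle=O(\Delta)$, and so $N\le C'\log(2/\eps_-)$.

Thus every late block of $O(\log(2/\eps_-))$ consecutive indices contains a $t$ with $E_t>\nu\|z_t\|^2$. At such an index, $\|z_{t+1}\|^2\le\|z_t\|^2-\eta E_t\le(1-\eta\nu)\|z_t\|^2$. As $\|z_t\|$ is eventually nonincreasing, the theorem follows.
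\end{proof}

\subsection{The exact threshold for $r=1$}
For $r=1$, condition \eqref{eq:above} reads $(m-1)\eta>1$. The constant $1$ cannot be lowered.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold, with $f$ quadratic, $A_{TT}=I$ and $\eps_-=\eps_+=\eps$. Let $r=1$ and $(m-1)\eta<1$. Then, for almost every $x_0$ in a neighborhood of $x^*$,
\[
1-C'\eps\le\rho_-\le\rho_+\le1-\eta\eps.
\]
\end{theorem}

\begin{proof}
Consider a generic local run. The upper bound follows from \eqref{eq:Hb}. Put $\ell_t=h_t\|b_t\|/a_t$ and $q_t=\ell_t^2$. In the frame $(u_t,b_t/\|b_t\|)$, the vector $u_{t+1}$ is parallel to $(1,\ell_t)$, and $z_{t+1}=(\beta a_t,(1-\eta h_t)\|b_t\|)$ with $\beta=1-\eta$. Hence
\begin{equation}\label{eq:ab}
a_{t+1}=\frac{\beta a_t+\ell_t(1-\eta h_t)\|b_t\|}{\sqrt{1+q_t}},\qquad \|b_{t+1}\|=\frac{(1-h_t)\|b_t\|}{\sqrt{1+q_t}}.
\end{equation}
By Lemma~\ref{lem:spec},
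\begin{equation}\label{eq:hq}
1-h_t=(1-\eps)\prod_{j=t-M}^{t-1}(1+q_j)^{-1},
\end{equation}
with factors $j\le0$ omitted. In particular, $a_t$, $\|b_t\|$ and $\ell_t$ stay positive. It suffices to prove $\limsup q_t\le C'\eps$. Then \eqref{eq:ab} and \eqref{eq:hq} give $\|b_{t+1}\|\ge(1-C'\eps)\|b_t\|$ for large $t$, and $\|z_t\|\ge\|b_t\|$.

Let $\Lambda_t=\ell_{t+1}/\ell_t$ and $t>m$. Relations \eqref{eq:ab} and \eqref{eq:hq} give, respectively,
\[
\frac{h_{t+1}}{\Lambda_t}=\beta\frac{h_t+q_t}{1-h_t}+\eta q_t,\qquad \frac{h_t+q_t}{1-h_t}=\frac{h_{t+1}+q_{t-M}}{1-h_{t+1}}.
\]
Put $S_t=q_{t-M+1}+\dots+q_t$. Since $h_{t+1}\le\eps+S_t$, we obtain
\begin{equation}\label{eq:ratio}
\frac1{\Lambda_t}\ge\beta+\frac{\beta q_{t-M}+\eta q_t}{\eps+S_t}.
\end{equation}
Thus $\Lambda_t\le1/\beta$ always. If $M=0$, then $\Lambda_t\le1/(1+\beta)$ whenever $q_t\ge\eps$, so $\limsup q_t\le\eps/\beta^2$.

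Let $M\ge1$, $\gamma=1/M-\eta>0$ and $\Lambda=\max\{1,\Lambda_{t-M},\dots,\Lambda_{t-1}\}$. We claim that
\begin{equation}\label{eq:cone}
\beta+\frac{\beta q_{t-M}+\eta q_t}{S_t}\ge\frac{1+\gamma}{\Lambda}.
\end{equation}
Write $\Sigma_i=\sum_{j=1}^i\Lambda^{2j}$. For $i\ge1$, summing $\Lambda^{2j}\le\frac12(\Lambda^{2j-1}+\Lambda^{2j+1})$ gives
\begin{equation}\label{eq:amgm}
\Sigma_i\le\Lambda(1+\Sigma_i)-\tfrac12(\Lambda+\Lambda^{2i+1})\le\frac i{i+1}\Lambda(1+\Sigma_i).
\end{equation}
The last step holds because the mean of the convex sequence $\Lambda,\Lambda^3,\dots,\Lambda^{2i+1}$ is at most the mean of its end terms.

With $w=q_t/q_{t-M}\in(0,\Lambda^{2M}]$, the left side of \eqref{eq:cone} is at least $\beta+(\beta+\eta w)/(\Sigma_{M-1}+w)$. This is monotone in $w$, so it is enough to check the endpoints. At $w=\Lambda^{2M}$, by \eqref{eq:amgm}, it is at least
\[
\frac{\beta(M+1)}{M\Lambda}+\frac\eta M\ge\frac{1+\gamma}\Lambda.
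\]
As $w\to0$, it tends to infinity if $M=1$. If $M\ge2$, its limit is at least
\[
\frac{\beta M}{(M-1)\Lambda}=\frac1\Lambda\Big(1+\frac{M\gamma}{M-1}\Big)\ge\frac{1+\gamma}\Lambda.
\]
This proves \eqref{eq:cone}.

Call an index $t>2m$ \emph{high} if $q_t\ge2\eps/\gamma$. For high $t$ we have $\eps+S_t\le(1+\gamma/2)S_t$. So \eqref{eq:ratio} and \eqref{eq:cone} give
\[
\Lambda_t\le\varrho\max\{1,\Lambda_{t-M},\dots,\Lambda_{t-1}\},\qquad\varrho=\frac{1+\gamma/2}{1+\gamma}<1.
\]
In a stretch of consecutive high indices, it follows that $\Lambda_t\le\varrho\max\{1,\varrho^j/\beta\}$ after the first $jM$ of them. Hence $\Lambda_t\le\varrho$ after the first $N=N(m,\eta)$ of them, and every stretch is finite. Every maximal stretch but the first starts with $q_t\le2\eps/(\gamma\beta^2)$. Therefore $\limsup q_t\le2\eps/(\gamma\beta^{2N+2})$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{A lasso with identity reduced Hessian}
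Let $K>1$, $k_0\ge2$ and $d=2k_0$. With blocks of size $k_0$, set
\begin{equation}\label{eq:lasso}
A=\begin{bmatrix}I&\sqrt{K-1}\,I\\\sqrt{K-1}\,I&(2K-1)I\end{bmatrix},\qquad x^*=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad f(x)=\tfrac12(x-x^*)^\top A(x-x^*)-\lambda(x^*)^\top x.
\end{equation}
The eigenvalues of $A$ are $K\pm\sqrt{K^2-K}$, so its condition number lies between $K$ and $4K$. Let the $f_i$ differ from $f$ by linear functions that sum to zero. Then Assumption~4.1 of \cite{SWYY} holds, and every sample path of the stochastic method follows \eqref{eq:alg}.

\begin{corollary}\label{cor:lasso}
Let $0<\eta<1$. For almost every $x_0$ near $x^*$, the run on \eqref{eq:lasso} converges and has the following properties. Here $c,C$ are absolute and $C'$ depends only on $m,r,\eta$.
\begin{itemize}
\item[(a)] If $mr\eta\le c$, then $\rho_-\ge e^{-C/(rK)}$. If also $r\eta\ge1/(cK)$, then $\rho_+\le e^{-1/(CrK)}$.
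\item[(b)] If $(m-1)r\eta>(3r-1)/(2r)$, then $\rho_+\le e^{-1/(C'\log(2K))}$.
\item[(c)] If $r=1$ and $(m-1)\eta<1$, then $1-C'/K\le\rho_-\le\rho_+\le1-\eta/K$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\nabla f(x^*)=-\lambda x^*$, the point $x^*$ is a strictly complementary solution. We have $A_{TT}=I$, and $\|As\|^2=K\|s\|^2$ for $s$ supported on $T$. So $\eps_\pm=1/K$ and $\chi=1$. Theorems~\ref{thm:generic}, \ref{thm:fast} and \ref{thm:sharp} give all claims except the case $r\eta<1/(cK)$ of (a). In that case $H_t\preceq I$ gives $\rho_-\ge1-\eta\ge e^{-2/(crK)}$, and we enlarge $C$.
\end{proof}

\begin{remark}
On \eqref{eq:lasso}, proximal gradient with step size $1/(2K)$ has local factor $1-1/(2K)$. Under (a), it therefore needs fewer iterations per digit than \eqref{eq:alg} by a factor $\Omega(r)$. In particular, no extension of \cite[Theorem~4.4]{SWYY} to the range $mr\eta\le c$ can guarantee $o(rL/\mu)$ iterations per digit.

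On this example the loss comes entirely from the scaling. If $\sigma^t$ is computed from $y^t_T$ instead of $y^t$, then $D_t=I$ and $H_t=I$ in \eqref{eq:H}, and the local factor is $1-\eta$.

The experiments of \cite{SWYY} use $m=r=10$. For these values \eqref{eq:above} reads $\eta>29/1800\approx0.016$, which lies inside the range of step sizes searched there.
\end{remark}

\subsection{Gaussian least squares}
Small $\eps_+$ and $\chi\approx1$ are typical of high-dimensional sparse regression.

\begin{proposition}\label{prop:gauss}
Let $A=X^\top X/n+\mu I$, where $0<\mu\le1$ and $X\in\rbb^{n\times d}$ has independent standard Gaussian entries. Suppose $d/n\to\infty$ and $k_0\log d=o(n)$. With probability tending to one, uniformly over all nonempty $T$ with $|T|\le k_0$,
\[
\eps_\pm=(1+o(1))(1+\mu)^2\frac nd,\qquad\chi=1+o(1),\qquad\|A\|=(1+o(1))\frac dn.
\]
\end{proposition}

\begin{proof}
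For $j\le N$, the singular values of an $N\times j$ standard Gaussian matrix lie within $\sqrt j+\tau$ of $\sqrt N$ with probability at least $1-2e^{-\tau^2/2}$ \cite[Theorem~II.13]{DS}. Hence $\|XX^\top/d-I\|=o(1)$ with probability tending to one. A union bound over at most $d^{k_0}$ supports gives $\|X_T^\top X_T/n-I\|=o(1)$ for all $T$. Thus $A_{TT}=(1+\mu)I+o(1)$. For unit $s$ supported on $T$, we also get $\|As\|^2=(1+o(1))d/n$. Substituting in \eqref{eq:eps} completes the proof.
\end{proof}

Suppose the solution of such a problem is strictly complementary, with $2\le|T|\le k_0$. With full batches, Theorem~\ref{thm:main} then applies for $r\eta$ between constant multiples of $n/d$ and $1/m$. Along a convergent run that does not align, a whole period of $r$ iterations gains as much as a bounded number of proximal gradient steps of size $1/\|A\|$.

\section{Conclusions}\label{sec:con}
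We studied the local rate of a constant-step proximal L-BFGS method with exact oracles, on strongly convex $\ell_1$-regularized problems with a strictly complementary solution.
\begin{itemize}
\item In the range \eqref{eq:range}, the stored pairs asymptotically correct a single eigenvalue, on every instance and along every convergent run.
\item In that range, for bounded $\chi$ and runs that do not align, the number of iterations per digit has order $r/\eps_+$. A larger step size or memory changes it by at most a constant factor.
\item On the lasso \eqref{eq:lasso}, the dependence on the condition number falls from linear to at most logarithmic as $(m-1)r\eta$ passes a constant level. For $r=1$, that level is $1$.
\end{itemize}
Several questions remain open. We have not analyzed sampling noise, and we have not optimized $c$. Alignment is shown to be exceptional only in the cases of Theorem~\ref{thm:generic}. Fast convergence above the threshold is proved only for planar runs, and larger supports may need a larger value of $mr\eta$. We have not determined the exact threshold for $r\ge2$, or the rate in the critical case $r=1$, $(m-1)\eta=1$.

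\end{document}
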